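\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Universal Benign Overfitting in ReLU Networks of Any Depth\\ Trained by Gradient Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully connected ReLU and leaky ReLU networks of any depth, with all layers trained for infinite time by gradient flow on the unregularized logistic loss. Each input consists of a bounded low-dimensional signal and high-dimensional Gaussian noise. The joint distribution of the signal and the label is arbitrary. We show that from an explicit, data-independent random initialization, gradient flow converges in direction to a network that interpolates the training labels and whose test error tends to the Bayes error. The limit satisfies the Karush--Kuhn--Tucker (KKT) conditions for margin maximization, but these conditions alone do not suffice here. We prove that on noisy data the limit also attains a $1-o(1)$ fraction of the global maximum margin. The main tool is a family of rescaling symmetries of the network. They carry a margin guarantee from the kernel regime to infinite time, and they require no control of the features learned on the way.
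\end{abstract}

\section{Introduction}

A predictor overfits benignly if it fits noisy training labels exactly and still predicts almost as well as the Bayes rule. Interest in this behavior came from experiments with deep networks \cite{ZBH17}, but it is best understood for linear models \cite{BLLT20}. Frei, Vardi, Bartlett and Srebro \cite{FVBS23} proved it for the limit of gradient flow on two-layer leaky ReLU networks. They showed that on nearly orthogonal data, every KKT point of the margin-maximization problem acts as a linear classifier. They asked whether the bias towards large margins can also give benign overfitting in ReLU networks of depth $L\ge2$, and what happens when the learned decision boundary is nonlinear.

In this work we address both questions with one theorem. The inputs have the form $x=(1,u,z)$. The pair $(u,y)$ of signal and label has \emph{any} distribution with $u$ in the unit ball of $\R^k$, and $z$ is independent high-dimensional Gaussian noise. We train all layers of a ReLU or leaky ReLU network of any fixed depth by gradient flow, with no regularization and no stopping rule. We prove that the limiting classifier interpolates the sample and is \emph{universally consistent}: its test error tends to the Bayes error for every distribution of $(u,y)$. In particular, the Bayes decision region can be any measurable set, and the noise rate can depend on $u$ in any way. After normalization and clipping, the output of the network converges to $\E[y\mid x]$.

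The theorem is for a particular initialization, which does not depend on the sample or on the distribution of $(u,y)$. Two neurons in each hidden layer start as an identity channel, the other first-layer neurons are Gaussian, and the overall scale is large. Nothing is frozen or tied during training. Some information beyond the KKT conditions is needed, because the same problem can have KKT points that generalize poorly (Proposition~\ref{prop:bad}). We do not treat standard i.i.d.\ initializations.

The proof has two parts. We first show that every interpolating network of nearly minimal norm is nearly Bayes optimal. We then show that gradient flow finds such a network, although the problem is non-convex and the width is finite. The second part is the main contribution. Early in training the network behaves like a random feature model, and late in training its normalized margin is known to increase. These two periods do not overlap, and between them the features may change completely. We cross the gap with a potential function whose growth is controlled by exact rescaling symmetries.

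\subsection*{Related work}

\paragraph{Benign overfitting.}
Our data model is the one used for linear predictors by Shamir \cite{Sha22}, specialized to Gaussian noise. It extends the junk features model of \cite{ZSS20}. Shamir showed that the maximum-margin linear classifier asymptotically minimizes a squared hinge loss on the signal coordinates. Related norm calculations appear in \cite{ZDKS23} and, for other norms in linear regression, in \cite{BS26}. Proposition~\ref{prop:static} carries this idea over to deep networks.

For two-layer networks, most results concern mixtures that a linear classifier learns well \cite{FCB22,FVBS23,XG23,KGM24,Has25}. Kornowski, Yehudai and Shamir \cite{KYS23} treat a constant target with label noise. Both they and Karhadkar et al.\ \cite{KGM24} derive benign overfitting from approximate margin maximization, as we do. Nonlinear boundaries have been handled for XOR-type data \cite{XWF24,MZC24}, with two layers and a bounded training horizon. Results for deep networks include linear activations \cite{CL23} and lazy training \cite{ZLC23}.

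Ji, Li and Telgarsky \cite{JLT21} proved that shallow ReLU networks are consistent for arbitrary bounded distributions when gradient descent is stopped early. They also gave a univariate example suggesting that stopping is necessary. Our theorem shows that stopping can be dispensed with when noise coordinates are present. Consistent interpolation is known in kernel regimes with specially chosen activations \cite{RBU23,HHLS23}, and good and bad interpolating networks can both be constructed by hand \cite{MS19}. We know of no earlier result that gives interpolation and universal consistency for the infinite-time limit of a finite ReLU network, even with two layers.

\paragraph{Implicit bias.}
Lyu and Li \cite{LL20} and Ji and Telgarsky \cite{JT20} showed that once a homogeneous network has small loss, a smoothed normalized margin increases and the parameters converge in direction to a KKT point. Such a point need not be even locally optimal \cite{VSS22}. For nonlinear two-layer networks, exact or approximate global optimality is known at infinite width under convergence assumptions \cite{CB20}, under a covering assumption on the trajectory \cite{JT20}, and for symmetric linearly separable data \cite{LLWA21}. The idea of securing a good margin at a finite time and then keeping it by monotonicity appears in \cite{LLWA21,Tel23}.

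The first phase of our analysis is a lazy training argument \cite{COB19} with random features \cite{RR08}. The passage from the kernel regime to margin maximization was studied for diagonal linear networks in \cite{MWG20}. Rescaling symmetries have been used to obtain conservation laws \cite{DHL18} and to extend margin monotonicity beyond homogeneous models \cite{KYMG23}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or a tuple of matrices. For $r\in\R^n$ let $\norm{r}_n=\norm r/\sqrt n$. Let $[n]=\{1,\dots,n\}$ and $\clip(q)=\max(-1,\min(1,q))$. We set $\sgn(q)=1$ for $q>0$ and $\sgn(q)=-1$ for $q\le0$. The Clarke subdifferential \cite{Cla83} with respect to the parameters is denoted by $\partial$.

\paragraph{The setting.}
Let $\sP$ be any distribution of a pair $(u,y)$ with $u\in\R^k$, $\norm u\le1$ and $y\in\{\pm1\}$. Define
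\[
f^*(u)=\E[y\mid u],\qquad V=\E\big[(y-f^*(u))^2\big]\le 1,\qquad \opt=\tfrac12\E\big[1-|f^*(u)|\big].
\]
Then $\opt$ is the Bayes error, and $V>0$ if and only if $\opt>0$. The observed input is
\[
x=(1,u,z),\qquad z\sim\mathsf N\big(0,\tfrac{s^2}{d}I_d\big)\ \text{ independent of }(u,y).
\]
The constant coordinate supplies first-layer biases, and $s>0$ is the typical norm of the noise. We write $\bar u=(1,u)$ and $\bar x=(1,u,0)$. For a matrix acting on $x$, the superscripts $u$ and $z$ denote its first $k+1$ and last $d$ columns. The training data $(x_i,y_i)$, $i\in[n]$, are i.i.d. We put
\[
M=\sqrt n/s ,
\]
which is about the norm that a linear function of $z$ needs in order to fit $n$ labels.

The network has depth $L\ge2$, hidden layers of width $m+2$, and parameters $\theta=(W_1,\dots,W_L)$:
\[
f(x;\theta)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\big),\qquad \phi(q)=\max(\gamma q,q),\quad \gamma\in[0,1).
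\]
The case $\gamma=0$ is the ReLU. The margin-maximization problem is
\begin{equation}\label{eq:mm}
\min_\theta\ \norm\theta^2\quad\text{subject to}\quad y_if(x_i;\theta)\ge1\ \text{ for all }i\in[n].
\end{equation}
A feasible $\theta$ is a \emph{KKT point} if $\theta\in\sum_i\lambda_iy_i\,\partial f(x_i;\theta)$ for multipliers $\lambda_i\ge0$ that vanish whenever $y_if(x_i;\theta)>1$. It is convenient to measure size by
\[
N(\theta)=\big(\norm\theta^2/L\big)^{L/2}\ \ge\ \textstyle\prod_{l}\norm{W_l},
\]
which is homogeneous of the same degree as $f$.

Let $\ell$ be the logistic loss $\log(1+e^{-q})$ or the exponential loss $e^{-q}$, and let $\hat{\mathcal L}(\theta)=\frac1n\sum_i\ell(y_if(x_i;\theta))$. A \emph{gradient flow trajectory} is a locally absolutely continuous curve with $\dot\theta(t)\in-\partial\hat{\mathcal L}(\theta(t))$ for almost every $t\ge0$. Trajectories need not be unique, and our results hold for all of them. We use the following known results.

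\begin{fact}[\cite{DDKL20,LL20,JT20}]\label{fact}
Along any trajectory, $\frac{\mathrm d}{\mathrm dt}\hat{\mathcal L}(\theta(t))=-\norm{\dot\theta(t)}^2$ for almost every $t$. If $\hat{\mathcal L}(\theta(t_0))<\ell(0)/n$ for some $t_0$, then $\norm{\theta(t)}\to\infty$ and $\theta(t)/\norm{\theta(t)}\to\theta^*/\norm{\theta^*}$ for a KKT point $\theta^*$ of Problem~\eqref{eq:mm}.
\end{fact}

\paragraph{The initialization.}
Let $G^u\in\R^{m\times(k+1)}$ and $G^z\in\R^{m\times d}$ have i.i.d.\ standard Gaussian entries, independent of the sample. Let $A_2,\dots,A_{L-1}\in\R^{m\times m}$ be any matrices with $\norm{A_l}\le1$, for example normalized Gaussian matrices. For scales $b,\sigma>0$ and $\kappa\ge0$, we start from $\theta(0)=b\,\theta^\circ$, where
\begin{equation}\label{eq:init}
W_1^\circ=\begin{pmatrix}e_1^\top\\ e_1^\top\\ \frac{\sigma}{\sqrt m}\,[\,G^u\ \ \kappa G^z\,]\end{pmatrix},\qquad
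W_l^\circ=\begin{pmatrix}I_2&0\\0&A_l\end{pmatrix}\ \ (1<l<L),\qquad
W_L^\circ=\tfrac1{\sqrt2}(1,-1,0,\dots,0).
\end{equation}
Here $e_1$ selects the constant coordinate of $x$. We call the first two neurons of each hidden layer the \emph{channel}. At initialization they cancel, so the network outputs zero.

We assume that $n\ge3$ and that the following hold for a sufficiently large constant $C$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} The width satisfies $C\le m\le \sqrt n/(C\log n)$.
\item\label{a2} The noise satisfies $s\le\sqrt n/C$ and $d\ge C(1+s^2)\,n\log n$.
\item\label{a3} The Gaussian weights satisfy $Cs/\sqrt n\le\sigma\le1$ and $\kappa\sigma(1+s)\sqrt n\le1/C$.
\item\label{a4} The overall scale satisfies $b^L\ge Cn^{3/2}/(\sigma s)$.
\end{enumerate}
Examples are given in Section~\ref{sec:main}. In all statements below, $C$ depends only on $\sP$, $L$, $\gamma$, $\eps$ and $\delta$. The failure probability $\delta$ refers to the sample and the Gaussian weights.

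\section{Properties of the Limit of Gradient Flow}\label{sec:limit}

In this section we identify the optimal value of Problem~\eqref{eq:mm} to leading order, and we show that gradient flow attains it. We begin with a lower bound. Only networks close to the regression function $f^*$ can come near it.

\begin{proposition}\label{prop:static}
For any $\eps,\delta\in(0,1)$ there is a constant $C$ such that under Assumptions~\ref{a1} through~\ref{a4}, with probability at least $1-\delta$, every feasible point $\theta$ of Problem~\eqref{eq:mm} satisfies $N(\theta)\ge(\sqrt V-\eps)M$. Moreover, for every feasible $\theta$,
\[
N(\theta)\le(\sqrt V+\eps)M\quad\Longrightarrow\quad \E\big[(\clip f(x;\theta)-f^*(u))^2\big]\le4\eps .
\]
\end{proposition}

The proof is in Appendix~\ref{app:static}. To use the proposition, we need the sharp constant $\sqrt V$. A network that ignores $u$ and memorizes all labels through $z$ needs only $N(\theta)=O(M)$, so a guarantee up to an unspecified constant factor would not be enough. The next theorem gives the sharp constant.

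\begin{theorem}\label{thm:margin}
For any $\eps,\delta\in(0,1)$ there is a constant $C$ such that under Assumptions~\ref{a1} through~\ref{a4}, with probability at least $1-\delta$, every gradient flow trajectory from $b\,\theta^\circ$ converges in direction to a KKT point $\theta^*$ of Problem~\eqref{eq:mm} with
\[
N(\theta^*)\le(\sqrt V+\eps)M .
\]
\end{theorem}

The proof is in Appendix~\ref{app:flow}. The theorem makes no assumption about the trajectory. In particular, it shows that the loss falls below the threshold of Fact~\ref{fact}.

\section{Benign Overfitting for Arbitrary Signal Distributions}\label{sec:main}

Combining the two results above gives our main theorem. The proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix any distribution $\sP$, depth $L\ge2$, slope $\gamma\in[0,1)$ and $\eps,\delta\in(0,1)$. There is a constant $C$ such that under Assumptions~\ref{a1} through~\ref{a4}, with probability at least $1-\delta$, every gradient flow trajectory from $b\,\theta^\circ$ converges in direction to a KKT point $\theta^*$ of Problem~\eqref{eq:mm} with the following properties.
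\begin{enumerate}[label=(\roman*)]
\item It interpolates the sample: $\sgn f(x_i;\theta^*)=y_i$ for all $i\in[n]$.
\item It is nearly Bayes optimal:
\[
\opt\le\P\big(y\ne\sgn f(x;\theta^*)\big)\le\opt+\eps,\qquad \E\big[(\clip f(x;\theta^*)-f^*(u))^2\big]\le\eps^2 .
\]
\item If $\opt>0$, then $\norm{\theta^*}^2$ is at most $1+\eps$ times the global minimum of Problem~\eqref{eq:mm}.
\end{enumerate}
\end{theorem}

The assumptions hold for every fixed $C$ and all large $n$ in each of the following settings. In both, we take $m=\lceil n^{1/3}\rceil$ and $b$ large enough.
\begin{enumerate}[label=(\alph*)]
\item \emph{Inputs near a subspace.} Let $s\to0$ at any rate and $d/(n\log n)\to\infty$. Take $\kappa=1$ and $\sigma=\sqrt{s/n}$. The Gaussian weights are then isotropic, so the learner need not know which directions carry the signal.
\item \emph{Noise of any norm $o(\sqrt n)$.} Let $s^2/n\to0$ and $d/((1+s^2)n\log n)\to\infty$. Take $\sigma=1$ and $\kappa=d^{-1/2}$, so that the weights on the noise block are scaled by its dimension. The noise may now be much larger than the signal.
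\end{enumerate}
Only the constant $C$ depends on $\sP$. Hence a single training procedure works for all distributions.

\begin{corollary}[Universal consistency]\label{cor:universal}
Fix $k$, $L\ge2$ and $\gamma\in[0,1)$, and let
\[
m=\lceil n^{1/3}\rceil,\quad d=\lceil n\log^2n\rceil,\quad s=1/\log n,\quad \kappa=1,\quad \sigma=(n\log n)^{-1/2},\quad b=n^2 .
\]
For every distribution $\sP$, with probability tending to one, gradient flow converges in direction to a classifier that interpolates the sample. Its test error converges to $\opt$ in probability as $n\to\infty$.
\end{corollary}

To compare with \cite{FVBS23}, let $u$ take finitely many values of unit norm, and rescale $x$ so that the noise has identity covariance. This gives clusters whose means have squared norm $\norm\mu^2=d/s^2$. The condition $s^2\ll n$ reads $n\norm\mu^2\gg d$, whereas the near-orthogonality used in \cite{FVBS23} requires $n\norm\mu^2\ll d$. The two results therefore concern different regimes. In ours, the clusters may have any geometry and any labels. However, the conclusion no longer holds for all KKT points.

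\begin{proposition}\label{prop:bad}
Let $\gamma>0$, $L\ge2$ and $d\ge n$. Let $u$ be uniform on $\{(\pm1,0),(0,\pm1)\}$. Let $y=u_1^2-u_2^2$ with probability $1-\eta$ and $y=u_2^2-u_1^2$ otherwise, where $\eta<1/2$, so that $\opt=\eta$. Then almost surely Problem~\eqref{eq:mm} has a KKT point with test error at least $\eta+(1-2\eta)/4$.
\end{proposition}

\section{Proof intuition}

Suppose that a network has margin one on the sample, and let $g(u)=f(\bar x;\theta)$ be its output with the noise removed. The noise coordinates must make up the shortfall $\max(0,1-y_ig(u_i))$ on each example. The vectors $z_i$ are nearly orthogonal, so this forces $N(\theta)$ to be at least about $M$ times the root mean square shortfall. The expected squared shortfall is smallest at $g=f^*$, where it equals $V$. Thus $N(\theta)\gtrsim\sqrt VM$, and near equality forces $\clip g\approx f^*$. On a fresh example the noise changes the output by only $O(\sqrt{n/d})$.

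For the dynamics, divide the parameters by $b$, so that the initialization has norm of order one. Let $B$ be the smoothed margin of \cite{LL20}. If some direction $\Delta$ raises all margins at unit rate, then $B$ grows by at least $1/\norm\Delta$ per unit of distance traveled. Near the initialization, the random features can approximate $f^*$ at negligible cost, and the channel can fit the residuals through $z$. This gives $\norm\Delta\approx\sqrt VM$. So after a short distance $\rho$ we have $B\approx\rho/(\sqrt VM)$, which is the best possible rate.

We would like to finish by using the monotonicity of $B/N(\theta)$. But at this point $\rho\ll1$, and $N(\theta)$ is dominated by the initialization, so the ratio is poor. We have to follow the flow until $\rho\gg1$. By then the random features may have moved far, relative to their size, and we cannot say what they are able to approximate.

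The channel lets us avoid this question. Let $\psi_l$ be the normalized difference of the two channel neurons in layer $l$, with $\psi_L=f$. Let $\alpha_l$ be the weight from $\psi_{l-1}$ to $\psi_l$. While both neurons are active, $\psi_l$ is a linear unit. We can therefore multiply the output by a constant, by scaling up the weights that enter these units from elsewhere and scaling down those that leave them. All such weights start at zero, so this direction has norm at most $\rho$, now meaning the displacement of the weights other than the $\alpha_l$. Whatever function the network has learned, it can amplify that function cheaply. There are $L$ symmetries of this kind. Together they show that $B$ grows at nearly the same logarithmic rate as $\Phi\approx\rho\,\alpha_2\cdots\alpha_L$.

The error in this comparison is proportional to the fraction $Q$ of $\rho^2$ that is not spent on the noise weights of $\psi_1$. The lower bound above also controls $Q$, because weight spent elsewhere does not help to memorize. For $\Gamma=\Phi/(MB)$ we obtain, up to small errors,
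\[
Q\,\Gamma\lesssim\Gamma-\sqrt V,\qquad \frac{\mathrm d\Gamma}{\mathrm d\Phi}\lesssim Q\,\Gamma .
\]
The hidden constants do not depend on how hard $f^*$ is to approximate, which is why the theorem holds for every distribution. Gr\"onwall's inequality keeps $\Gamma$ near $\sqrt V$ until $\Phi$ is a large constant. Then $N(\theta)\approx\Phi$, and monotonicity takes over for all remaining time.

\section{Discussion}

We have shown that gradient flow on a finite ReLU network of any depth can interpolate noisy labels and still learn an arbitrary classification problem. The guarantee is for the infinite-time limit, and for noisy labels that limit is nearly a global solution of the margin-maximization problem.

Several questions remain. The main one is whether the channel and the large scale can be replaced by a standard initialization. Even with the channel, we allow isotropic Gaussian weights only when the noise is small in norm. The upper bound on the width is used only for uniform convergence over the signal coordinates, and it may be removable when $s$ is not too small. Finally, we give no useful rate. No distribution-free rate is possible, but it would be interesting to obtain polynomial rates for smooth $f^*$.

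\appendix

\section{Preliminary concentration inequalities}\label{app:conc}

In the appendices, $o(1)$ denotes a quantity bounded in absolute value by a deterministic function of $C$ that tends to zero as $C\to\infty$. The bound is uniform over all parameters satisfying \ref{a1}--\ref{a4}. It may depend on $\sP,L,\gamma,\delta$ and on constants chosen before $C$. In particular, $1/n$, $1/m$, $n/d$, $1/M$ and $1/(\sigma M)$ are all $o(1)$. Let $Z\in\R^{n\times d}$ have rows $z_i$, and let $P_Z$ be the orthogonal projection onto their span.

\begin{lemma}\label{lem:event}
For every $\eps_2\in(0,1)$ there is $H\ge1$, depending only on $\sP,\gamma,\eps_2$, such that for large enough $C$ the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(E\arabic*)]
\item\label{e1} All $n$ singular values of $Z$ are $(1+o(1))s$. Hence every matrix $A$ with $d$ columns satisfies $(\frac1n\sum_i\norm{Az_i}^2)^{1/2}\le(1+o(1))\norm A/M$. Also, every $r\in\R^n$ equals $Zv$ for some $v$ with $\norm v\le(1+o(1))M\norm r_n$.
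\item\label{e2} $M\max_{i\ne j}|\ip{z_i}{z_j}|=o(1)$.
\item\label{e3} $\norm{G^u}^2\le2(k+1)m$, and $\omega:=\sigma\kappa\norm{G^zP_Z}/\sqrt m$ satisfies $(1+s)\omega=o(1)$.
\item\label{e4} Uniformly over all $\theta$,
\[
\frac1n\sum_i\big(y_i-\clip f(\bar x_i;\theta)\big)^2=V+\E\big[(\clip f(\bar x;\theta)-f^*(u))^2\big]+o(1).
\]
\item\label{e5} There are $\beta_1,\dots,\beta_m\in[-H,H]$ such that $f_0(u)=\frac1m\sum_j\beta_j\phi(\ip{G^u_j}{\bar u})$ satisfies $\norm{(y_i-f_0(u_i))_i}_n\le\sqrt V+\eps_2/4$. Here $G_j^u$ is row $j$ of $G^u$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that each item fails with probability at most $\delta/5$. Item \ref{e1} is the standard bound for Gaussian matrices \cite[Theorem 4.6.1]{Ver18}, since $n/d=o(1)$.

For \ref{e2}, condition on $z_j$ with $\norm{z_j}\le2s$. Then $\ip{z_i}{z_j}$ is a centered Gaussian with standard deviation at most $2s^2/\sqrt d$. A union bound gives $\max_{i\neq j}|\ip{z_i}{z_j}|\le6s^2\sqrt{\log(n)/d}$ with probability $1-o(1)$. Multiplying by $M$ gives $6s\sqrt{n\log(n)/d}$, which is $o(1)$ by \ref{a2}.

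The first part of \ref{e3} follows from Chebyshev's inequality. The second follows from $\E\omega^2=\sigma^2\kappa^2n$, Markov's inequality and \ref{a3}.

For \ref{e4}, note that $u\mapsto f(\bar x;\theta)$ involves only $p=O(m^2)$ parameters. Piecewise linear networks with $p$ parameters and $L$ layers have pseudo-dimension $O(pL\log p)$ \cite{BHLM19}, and clipping does not increase it. For a class of $[-1,1]$-valued functions of pseudo-dimension $D$, the empirical and expected squared losses differ uniformly by $O(\sqrt{(D\log n+\log(5/\delta))/n})$ with probability at least $1-\delta/5$ \cite[Theorems 12.2 and 17.1]{AB99}. This is $o(1)$ by \ref{a1}. The expected squared loss of any function $g(u)$ is $V+\E[(g-f^*)^2]$.

For \ref{e5}, let $f_\beta(u)=\E_{v\sim\mathsf N(0,I_{k+1})}[\beta(v)\phi(\ip v{\bar u})]$ for bounded measurable $\beta$. These functions form a dense subspace of $L^2$ of the law of $u$. Indeed, if $h$ is orthogonal to all of them, then the continuous function $v\mapsto\E_u[h(u)\phi(\ip v{\bar u})]$ vanishes identically. Since $\phi$ is continuous and not a polynomial, the functions $\phi(\ip v{\bar u})$ span a dense subspace of the continuous functions on the ball \cite{LLPS93}. Hence $h=0$.

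Now choose $\beta$ with $\norm{f_\beta-f^*}_{L^2}\le\eps_2/8$, and set $H=\max(1,\sup|\beta|)$ and $\beta_j=\beta(G_j^u)$. Since $f_\beta$ is bounded, Chebyshev's inequality gives $\norm{(y_i-f_\beta(u_i))_i}_n\le\sqrt V+\eps_2/8+o(1)$. Also $\E[(f_0(u_i)-f_\beta(u_i))^2]\le2H^2/m$, so Markov's inequality completes the proof.
\end{proof}

From now on we work on this event, and all arguments are deterministic.

\section{Proof of Proposition~\ref{prop:static}}\label{app:static}

Suppose that $y_if(x_i;\theta)\ge B>0$ for all $i$, and put $g(u)=f(\bar x;\theta)/B$. Then
\[
|y_i-\clip g(u_i)|\le\max\big(0,1-y_ig(u_i)\big)\le|f(x_i;\theta)-f(\bar x_i;\theta)|/B .
\]
The function $g$ is computed by a network of the same architecture, so \ref{e4} gives
\begin{equation}\label{eq:capacity}
V+\E\big[(\clip g-f^*)^2\big]-o(1)\le\frac1{B^2n}\sum_i\big(f(x_i;\theta)-f(\bar x_i;\theta)\big)^2 .
\end{equation}
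Since $\phi$ is $1$-Lipschitz, every input satisfies
\begin{equation}\label{eq:lip}
|f(x;\theta)-f(\bar x;\theta)|\le\norm{W_1^zz}\prod_{l\ge2}\norm{W_l}.
\end{equation}
For feasible $\theta$, take $B=1$. By \eqref{eq:lip} and \ref{e1}, the right side of \eqref{eq:capacity} is at most $(1+o(1))N(\theta)^2/M^2$. This proves the lower bound on $N(\theta)$.

If $N(\theta)\le(\sqrt V+\eps)M$, the same inequality gives $\E[(\clip g-f^*)^2]\le3\eps+o(1)$. For a fresh input, \eqref{eq:lip} gives
\[
\E\big[(f(x;\theta)-g(u))^2\big]\le N(\theta)^2s^2/d\le4n/d=o(1).
\]
Clipping is $1$-Lipschitz, so the second claim follows from the triangle inequality. \qed

\section{Proof of Theorem~\ref{thm:margin}}\label{app:flow}

The proof has the following steps.
\begin{enumerate}
\item We bound the growth of the smoothed margin per unit of distance traveled (Lemma~\ref{lem:speed}).
\item We introduce coordinates adapted to the channel and derive the rescaling symmetries (Lemmas~\ref{lem:euler} and~\ref{lem:local}).
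\item We show that the channel neurons stay active on every training example up to a stopping time $T$ (Lemma~\ref{lem:open}).
\item We define a potential $\Phi$ and compare it with the margin (Lemmas~\ref{lem:cap}, \ref{lem:growth} and~\ref{lem:lazy}).
\item We use Gr\"onwall's inequality up to time $T$, and monotonicity afterwards.
\end{enumerate}
Fix $R\ge1$ such that
\begin{equation}\label{eq:R}
\big(1+(2k+7)/R^2\big)^{L/2}\le1+\eps/4 .
\end{equation}
The letter $K$ denotes constants, at least one, that depend only on $L,k,R$ and may change from line to line. We choose small constants $\eps_0,\eps_1,\eps_2,\eps_3$ in this order, and we choose $C$ last. The constant $H$ of Lemma~\ref{lem:event} is fixed together with $\eps_2$.

\subsection{The smoothed margin}

We make two reductions. First, the loss does not depend on $W_1^z(I-P_Z)$, so this component is constant along the flow. Subtracting it gives another trajectory, which has the same limiting direction if the norm diverges. We may thus replace $G^z$ by $G^zP_Z$, so that $\norm{(W_1^\circ)^z}=\omega$.

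Second, we divide the trajectory by $b$ and continue to call it $\theta(t)$. Thus $\theta(0)=\theta^\circ$. Put $q_i=y_if(x_i;\theta(t))$. By homogeneity and Clarke's sum and chain rules, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot\theta=\sum_i\lambda_iy_ig_i,\qquad \lambda_i=\frac{b^{L-2}}n\,|\ell'(b^Lq_i)|,\qquad g_i\in\partial f(x_i;\theta).
\end{equation}
Following \cite{LL20}, define the smoothed margin
\[
B(t)=b^{-L}\,\ell^{-1}\Big(\sum_i\ell(b^Lq_i)\Big)\le\min_iq_i .
\]
The inequality $B>0$ is exactly the small-loss condition in Fact~\ref{fact}.

\begin{lemma}\label{lem:speed}
The function $B$ is nondecreasing, and $B(0)\ge-\sigma/(CM)$. For almost every $t$, if a vector $\Delta$ satisfies $y_i\ip{g_i}\Delta\ge r>0$ for all $i$, then
\[
\norm{\dot\theta}\ge\frac r{\norm\Delta}\sum_i\lambda_i\qquad\text{and}\qquad\dot B\ge\frac r{\norm\Delta}\,\norm{\dot\theta}.
\]
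Once $B>0$, the ratio $B/N(\theta)$ is nondecreasing.
\end{lemma}

\begin{proof}
Initially all $q_i$ vanish. Since $n\ell(0)\le\ell(-n)$, Assumption~\ref{a4} gives $B(0)\ge-nb^{-L}\ge-\sigma/(CM)$.

We have $|\ell'|=\ell$ for the exponential loss and $|\ell'|=1-e^{-\ell}$ for the logistic loss. Both are subadditive functions of $\ell$, so $|\ell'(b^LB)|\le\sum_i|\ell'(b^Lq_i)|$. By Fact~\ref{fact},
\[
\dot B=\frac{nb^{2-L}\norm{\dot\theta}^2}{|\ell'(b^LB)|}\ge\frac{\norm{\dot\theta}^2}{\sum_i\lambda_i}.
\]
By \eqref{eq:flow}, $\norm{\dot\theta}\norm\Delta\ge\ip{\dot\theta}\Delta\ge r\sum_i\lambda_i$. This proves both inequalities. For the last claim, which is due to \cite{LL20}, take $\Delta=\theta$. Homogeneity gives $y_i\ip{g_i}\theta=Lq_i\ge LB$. Hence $\dot B/B\ge L\norm{\dot\theta}/\norm\theta\ge\frac{\mathrm d}{\mathrm dt}\log N(\theta)$.
\end{proof}

\subsection{Coordinates adapted to the channel}

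In each hidden layer, replace the two channel coordinates by their difference and their sum, both divided by $\sqrt2$. This induces an orthogonal change of coordinates on the parameters. Separating the difference from the remaining $m+1$ coordinates, of which the sum comes first, we write
\[
W_1=\begin{pmatrix}w^\top\\U_1\end{pmatrix},\qquad
W_l=\begin{pmatrix}\alpha_l&a_l^\top\\c_l&U_l\end{pmatrix}\ \ (1<l<L),\qquad
W_L=\begin{pmatrix}\alpha_L&a_L^\top\end{pmatrix}.
\]
Define $\tilde f(x;\theta)=\psi_L$ by the recursion
\begin{equation}\label{eq:rec}
\begin{aligned}
\psi_1&=\ip wx,&\qquad \psi_l&=\alpha_l\psi_{l-1}+\ip{a_l}{h_{l-1}}&&(2\le l\le L),\\
h_1&=\phi(U_1x),&\qquad h_l&=\phi(c_l\psi_{l-1}+U_lh_{l-1})&&(2\le l<L).
\end{aligned}
\end{equation}
Let $\chi_l$ be the first coordinate of $h_l$. We call an input $x$ \emph{open} at $\theta$ if $\chi_l>|\psi_l|$ for all $l<L$. In that case, induction on $l$ shows that the channel neurons have the positive pre-activations $(\chi_l\pm\psi_l)/\sqrt2$. Hence $f(x;\cdot)=\tilde f(x;\cdot)$ in a neighborhood of $\theta$.

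At $\theta^\circ$ we have $\alpha_l=1$, and the vectors $w,a_l,c_l$ are zero. The first row of $U_1^\circ$ is $\sqrt2e_1^\top$, and $U_l^\circ=\diag(1,A_l)$ for $l\ge2$. By \ref{e3},
\begin{equation}\label{eq:U0}
\textstyle\sum_l\norm{U_l^\circ}^2\le2k+2L+1 .
\end{equation}
Let $\zeta=w^z\in\R^d$ be the noise part of $w$. Collect all displacements other than those of $\zeta$ and the $\alpha_l$ in the vector
\[
\xi=\big(w^u,\ (a_l)_l,\ (c_l)_l,\ (U_l-U_l^\circ)_l\big).
\]
Then $(\alpha_2,\dots,\alpha_L,\zeta,\xi)$ are orthonormal affine coordinates for $\theta$. We put
\[
\Pi=\alpha_2\cdots\alpha_L,\qquad\rho=\big(\norm\zeta^2+\norm\xi^2\big)^{1/2}.
\]
For $j\in[L]$, with the convention $\alpha_1^2=\norm w^2$, define
\[
J_j(\theta)=\frac12\Big(\alpha_j^2+\sum_{l\ge j}\norm{a_l}^2-\sum_{l>j}\norm{c_l}^2\Big),\qquad X_j=\nabla J_j(\theta).
\]
Thus $X_1$ has $\zeta$-component $\zeta$, and for $j\ge2$ the vector $X_j$ has $\alpha_j$-component $\alpha_j$. The rest of each $X_j$ lies in the $\xi$-coordinates and has norm at most $\norm\xi$.

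\begin{lemma}\label{lem:euler}
If $x$ is open at $\theta$, then $\ip g{X_j}=f(x;\theta)$ for all $j\in[L]$ and all $g\in\partial f(x;\theta)$.
\end{lemma}

\begin{proof}
Let $r>0$. Multiply $\alpha_j$ (or $w$, if $j=1$) and all $a_l$ with $l\ge j$ by $r$. Divide all $c_l$ with $l>j$ by $r$. In \eqref{eq:rec}, this multiplies $\psi_l$ by $r$ for $l\ge j$ and leaves all other quantities unchanged. So it multiplies $\tilde f$ by $r$. Differentiating at $r=1$ proves the identity at all points of differentiability near $\theta$. The identity is preserved by limits and convex combinations.
\end{proof}

\begin{lemma}\label{lem:local}
There is $\eps_0\in(0,1/2)$, depending only on $L,k,R$, such that the following hold whenever $1/2<\alpha_l<R+2$ for all $l\ge 2$ and $\norm\xi<1$. Let $x=(1,u,z)$ with $\norm u\le1$.
\begin{enumerate}[label=(\alph*)]
\item $|\tilde f(x;\theta)-\tilde f(\bar x;\theta)|\le(\Pi+K\norm\xi^2)\,|\ip\zeta z|+K\norm\xi\,\norm{U_1^zz}$.
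\item If $x$ is open, then the $w$-, $a_2$- and $U_1$-components of any $g\in\partial f(x;\theta)$ have the forms $\nu x$, $\nu'h_1$ and $\mu x^\top$, where
\[
|\nu-\Pi|\le K\norm\xi^2,\qquad|\nu'-\Pi/\alpha_2|\le K\norm\xi^2,\qquad\norm\mu\le K\norm\xi .
\]
\item If $\norm\xi$, $|\ip\zeta z|$ and $\norm{U_1^zz}$ are all at most $2\eps_0$, then $x$ is open and $|f(x;\theta)-\Pi\ip\zeta z|\le K\norm\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add an auxiliary number $r$ to $\psi_2$, and regard all quantities in \eqref{eq:rec} as functions of $\psi_1$, $r$ and $v=U_1x$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\psi_L=\Pi\psi_1+\frac{\Pi}{\alpha_2}\,r+\sum_{l=2}^L\alpha_{l+1}\cdots\alpha_L\ip{a_l}{h_{l-1}} .
\end{equation}
All weights above the first layer have norm at most $K$. So all $\psi_l$ and $h_l$ are $K$-Lipschitz in $(\psi_1,r,v)$. The vector $h_1$ does not depend on $(\psi_1,r)$, and $\psi_{l-1}$ enters $h_l$ with the coefficient $c_l$. By induction, each $h_l$ is $K\norm\xi$-Lipschitz in $(\psi_1,r)$. Since $\norm{a_l}\le\norm\xi$, the sum in \eqref{eq:unroll} is $K\norm\xi^2$-Lipschitz in $(\psi_1,r)$ and $K\norm\xi$-Lipschitz in $v$. This proves (a).

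The parameters $w$, $a_2$ and $U_1$ act only through $\ip wx$, $\ip{a_2}{h_1}$ and $U_1x$, respectively. A change of $\ip{a_2}{h_1}$ has the same effect as a change of $r$. So the Lipschitz bounds give (b) at points of differentiability, and then for all subgradients by taking limits and convex combinations.

For (c), compare with the computation in which $\xi=0$ and $z=0$. There we have $\psi_l=0$, $\chi_l=\sqrt2$ and, by \eqref{eq:U0}, $\norm{h_l}\le K$. Under the hypotheses of (c), induction on $l$ shows that all $\psi_l$ and $h_l$ are within $K\eps_0$ of their values in that computation. So $x$ is open if $\eps_0$ is small. The last estimate follows from \eqref{eq:unroll} with $r=0$, because $|\psi_1-\ip\zeta z|\le\sqrt2\norm\xi$ and $\norm{h_l}\le K$.
\end{proof}

\subsection{The channel stays open}

For $\eps_1\in(0,\eps_0)$, let $T$ be the first time at which $\norm\zeta=R$ or $\norm\xi=\eps_1$. Set $T=\infty$ if there is no such time.

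\begin{lemma}\label{lem:open}
If $\eps_1$ is small enough in terms of $L,k,R$, and $C$ is large enough, then at every finite time $t\le T$ all $x_i$ and $\bar x_i$ are open, and
\begin{equation}\label{eq:cons}
\big|\alpha_l^2-1-\norm\zeta^2\big|\le\norm\xi^2\qquad(2\le l\le L).
\end{equation}
Moreover $1/2<\alpha_l<R+2$, so Lemma~\ref{lem:local} applies.
\end{lemma}

\begin{proof}
The rows of $\dot W_1^z$ lie in the span of the $z_i$, which are linearly independent. So we can write uniquely
\[
\zeta=\sum_ip_iy_iz_i,\qquad U_1^z=(U_1^\circ)^z+\sum_iv_iz_i^\top,
\]
with $p_i(0)=0$ and $v_i(0)=0$. Call a time \emph{bad} if some $x_i$ is not open or some $s^2|p_i|\ge\eps_0$. The bad times form a closed set. By \ref{e3} and Lemma~\ref{lem:local}(c), time zero is not bad. Let $T'$ be the first bad time in $[0,T]$, or $T$ if there is none. We derive estimates on $[0,T')$. They extend by continuity to $T'$ if it is finite.

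By \eqref{eq:flow} and Lemma~\ref{lem:euler}, $\frac{\mathrm d}{\mathrm dt}J_j=\sum_i\lambda_iq_i$ for every $j$. So $J_l-J_1$ keeps its initial value $1/2$ for $l\ge2$, which gives \eqref{eq:cons}. Hence $3/4\le\alpha_l^2\le R^2+2$, and $\alpha_l>0$ by continuity. In particular $2^{1-L}\le\Pi\le K$.

Let $\nu_i,\mu_i$ be the quantities of Lemma~\ref{lem:local}(b) for the subgradient $g_i$. If $\eps_1$ is small, then $2^{-L}\le\nu_i\le K$ and $\norm{\mu_i}\le\nu_i$. By \eqref{eq:flow}, $\dot p_i=\lambda_i\nu_i$ and $\dot v_i=\lambda_iy_i\mu_i$. So $p_i$ is nondecreasing and $\norm{v_i}\le p_i$. By \ref{e1},
\begin{equation}\label{eq:psum}
\sum_ip_i\le\sqrt n\,\norm p\le2\sqrt n\,\norm\zeta/s\le2RM .
\end{equation}
Together with \ref{e1}--\ref{e3} and $s^2p_i\le\eps_0$, this gives
\[
y_i\ip\zeta{z_i}=s^2p_i+o(1),\qquad\norm{U_1^zz_i}\le s^2p_i+o(1).
\]
Lemma~\ref{lem:local}(c) now shows that all $x_i$ and $\bar x_i$ are open, including at time $T'$. Put $\tau=2^{-L-2}\eps_0$. If $\eps_1$ is small and $C$ is large, the same lemma gives
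\[
|q_i-\Pi s^2p_i|\le K\eps_1+o(1)\le\tau .
\]

It remains to keep $s^2p_i$ below $\eps_0$. Whenever $s^2p_i\ge\eps_0/2$, we have $q_i\ge3\tau$. On the other hand, by \eqref{eq:psum} there is always an index $j$ with $s^2p_j\le2R/M=o(1)$, and hence with $q_j\le2\tau$. Both losses satisfy $\frac12e^{-\max(q,0)}\le|\ell'(q)|\le e^{-q}$, and $b^L\ge n$ by \ref{a3} and \ref{a4}. So at such times $\lambda_i\le2e^{-\tau n}\lambda_j$, and therefore $\dot p_i\le Ke^{-\tau n}\sum_{j'}\dot p_{j'}$. We integrate, using \eqref{eq:psum} and $s^2M=s\sqrt n\le n$, to get
\[
s^2p_i\le\eps_0/2+Kne^{-\tau n}=\eps_0/2+o(1).
\]
Thus $T'$ is not bad, and $T'=T$.
\end{proof}

\subsection{The potential}

At a time $t\le T$, Lemma~\ref{lem:open}, Lemma~\ref{lem:local}(a), \ref{e1} and $\norm{U_1^z}\le\omega+\norm\xi$ give
\begin{equation}\label{eq:noiseeffect}
M\,\big\|\big(f(x_i;\theta)-f(\bar x_i;\theta)\big)_i\big\|_n\le(1+o(1))\big(\Pi\norm\zeta+K_0\norm\xi^2+K_0\,\omega\norm\xi\big),
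\end{equation}
where $K_0$ depends only on $L,k,R$. With this constant, define
\[
\Phi=\Pi\rho+K_0\norm\xi^2,\qquad Q=\norm\xi^2/\rho^2 .
\]
For $t\le T$ we have $\rho\le R+1$ and $\rho/K\le\Phi\le K\rho$. If $B>0$, then $\rho>0$, since $\tilde f$ vanishes when $\rho=0$. The next two lemmas are the inequalities needed for Gr\"onwall's argument.

\begin{lemma}\label{lem:cap}
If $t\le T$ and $B>0$, then $(\sqrt V-o(1))\,MB\le(1+o(1)-Q/K)\,\Phi$.
\end{lemma}

\begin{proof}
By \eqref{eq:capacity}, the left side of \eqref{eq:noiseeffect} is at least $(\sqrt V-o(1))MB$. On the right side, $\norm\zeta=\rho\sqrt{1-Q}\le\rho(1-Q/2)$. Hence
\[
\Pi\norm\zeta+K_0\norm\xi^2\le\Phi-\Pi\rho\,Q/2\le(1-Q/K)\Phi .
\]
Finally, $K_0\omega\norm\xi\le K\omega\Phi=o(1)\,\Phi$.
\end{proof}

\begin{lemma}\label{lem:growth}
For almost every $t\le T$ with $B>0$, we have $\dot\Phi/\Phi\le(1+KQ\rho)\,\dot B/B$.
\end{lemma}

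\begin{proof}
Let $S=\sum_{j\ge2}\alpha_j^{-2}\le 4L$ and $D=\rho^{-2}+S$. Consider the direction
\[
\Delta=\rho^{-2}X_1+\sum_{j\ge2}\alpha_j^{-2}X_j .
\]
By Lemma~\ref{lem:euler}, $y_i\ip{g_i}\Delta=Dq_i\ge DB$ for all $i$. The $\xi$-component of $\Delta$ has norm at most $D\norm\xi$. Therefore
\[
\norm\Delta^2\le\frac{\norm\zeta^2}{\rho^4}+S+D^2\norm\xi^2=D+(D^2-\rho^{-4})\norm\xi^2\le D\,(1+2S\norm\xi^2)\le D\,(1+KQ\rho).
\]
The last step uses $\norm\xi^2=Q\rho^2$ and $\rho\le R+1$. Lemma~\ref{lem:speed} now gives
\begin{equation}\label{eq:Bdot}
\sqrt D\,\norm{\dot\theta}\le(1+KQ\rho)^{1/2}\,\dot B/B .
\end{equation}
The gradient of $\Phi$ has $\alpha_j$-component $\Pi\rho/\alpha_j$, $\zeta$-component $\Pi\zeta/\rho$ and $\xi$-component $(\Pi/\rho+2K_0)\xi$. Since $\Phi^2D\ge\Pi^2\rho^2D\ge\Pi^2\ge1/K$,
\[
\norm{\nabla\Phi}^2=\Pi^2\rho^2D+\big(4K_0\Pi/\rho+4K_0^2\big)\norm\xi^2\le\Phi^2D\,(1+KQ\rho).
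\]
So $\dot\Phi/\Phi\le(1+KQ\rho)^{1/2}\sqrt D\,\norm{\dot\theta}$. Combining this with \eqref{eq:Bdot} proves the lemma.
\end{proof}

The next lemma provides the initial condition. It is the only place where we use the approximation power of the random features.

\begin{lemma}\label{lem:lazy}
For any $\eps_2\in(0,1)$ and large enough $C$, there is a finite time $t_1<T$ with $B(t_1)>0$ and $\Phi(t_1)\le(\sqrt V+\eps_2)\,MB(t_1)$.
\end{lemma}

\begin{proof}
Let $\eps_3\in(0,\eps_1)$ be small in terms of $L,k,R,H$ and $\eps_2$. Let $t_1$ be the first time at which the path length $\int_0^t\norm{\dot\theta}$ equals $\eps_3\sigma$, or $\infty$ if there is none. Until then $\norm{\theta-\theta^\circ}\le\eps_3\sigma<\eps_1$, so time $T$ has not been reached.

Consider a time $t<t_1$ at which \eqref{eq:flow} holds. We construct a direction $\Delta$ whose only nonzero components are those of $a_2$ and $\zeta$. With $\beta_j$ from \ref{e5}, set
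\[
\Delta_{a_2}=\frac1{\sigma\sqrt m}\,(0,\beta_1,\dots,\beta_m),\qquad\norm{\Delta_{a_2}}\le H/\sigma=o(1)\,M .
\]
Let $F_i=\ip{\Delta_{a_2}}{\phi(U_1x_i)}$. Since $\ip{\Delta_{a_2}}{\phi(U_1^\circ\bar x_i)}=f_0(u_i)$,
\[
|F_i-f_0(u_i)|\le\frac H\sigma\big(\sqrt2\,\eps_3\sigma+\norm{U_1^zz_i}\big).
\]
By \ref{e1}, the root mean square of $\norm{U_1^zz_i}$ is at most $2(\omega+\eps_3\sigma)/M=o(1)\,\sigma$. So \ref{e5} gives
\[
\norm{(y_i-F_i)_i}_n\le\sqrt V+\eps_2/4+2H\eps_3+o(1).
\]
In particular $\norm{(F_i)_i}_n\le3$. Let $\nu_i,\nu_i'$ be the quantities of Lemma~\ref{lem:local}(b) for $g_i$. Both are within $K\eps_3$ of one. By \ref{e1} there is a vector $\Delta_\zeta$ with
\[
\ip{\Delta_\zeta}{z_i}=\frac{y_i-\nu_i'F_i}{\nu_i}\ \text{ for all }i,\qquad
\norm{\Delta_\zeta}\le\big(\sqrt V+\eps_2/4+KH\eps_3+o(1)\big)M .
\]
Then $y_i\ip{g_i}\Delta=y_i(\nu_i\ip{\Delta_\zeta}{z_i}+\nu_i'F_i)=1$ for all $i$. For small $\eps_3$ and large $C$, we also have $\norm\Delta\le(\sqrt V+\eps_2/2)M$.

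Before $t_1$ the parameters are bounded, so $\sum_i\lambda_i$ is bounded away from zero. By Lemma~\ref{lem:speed}, so is $\norm{\dot\theta}$. Hence $t_1$ is finite. The same lemma gives
\[
MB(t_1)\ge\frac{\eps_3\sigma}{\sqrt V+\eps_2/2}-\frac\sigma C .
\]
On the other hand, $\Phi(t_1)\le(1+K\eps_3)\,\eps_3\sigma$. The claim follows for small $\eps_3$ and large $C$.
\end{proof}

\subsection{Completing the proof}

For $t_1\le t\le T$, define
\[
\bar\Phi(t)=\max_{t_1\le t'\le t}\Phi(t'),\qquad\Gamma(t)=\frac{\bar\Phi(t)}{MB(t)} .
\]
Both functions are locally absolutely continuous. Lemma~\ref{lem:lazy} gives $\Gamma(t_1)\le\sqrt V+\eps_2<2$. By Lemma~\ref{lem:cap}, there is a number $\iota=o(1)$, nonnegative and independent of time, such that as long as $\Gamma\le2$,
\begin{equation}\label{eq:Q}
Q\,\Gamma\le KY,\qquad\text{where }Y=\Gamma-\sqrt V+\iota .
\end{equation}

For almost every $t$, either $\frac{\mathrm d}{\mathrm dt}\bar\Phi=0$, or $\bar\Phi=\Phi$ and $\frac{\mathrm d}{\mathrm dt}\bar\Phi=\dot\Phi>0$. In the first case $\dot\Gamma\le0$, because $B$ is nondecreasing. In the second case Lemma~\ref{lem:growth} gives $\dot B/B\ge(1-KQ\rho)\dot\Phi/\Phi$, so $\dot\Gamma/\Gamma\le KQ\rho\,\dot\Phi/\Phi\le KQ\,\dot\Phi$. In both cases, \eqref{eq:Q} yields
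\[
\dot Y\le KY\,\tfrac{\mathrm d}{\mathrm dt}\bar\Phi .
\]
Thus $Ye^{-K\bar\Phi}$ is nonincreasing as long as $\Gamma\le2$. We have $\bar\Phi\le K$, and $Y(t_1)\le2\eps_2$ for large $C$. So $Y\le K\eps_2$ during this period. The constant $K$ does not depend on $\eps_2$ or $H$. For small $\eps_2$, it follows that $\Gamma$ never reaches $2$, and that for all $t_1\le t\le T$,
\begin{equation}\label{eq:Gamma}
\Gamma\le\sqrt V+\eps/2,\qquad Q\,\Gamma\le K\eps_2 .
\end{equation}

Since $B(t_1)>0$, Fact~\ref{fact} gives $\norm{\theta(t)}\to\infty$. For $t\le T$, however, \eqref{eq:U0} and \eqref{eq:cons} give
\begin{equation}\label{eq:normT}
\norm\theta^2\le R^2+(L-1)(R^2+2)+2(2k+2L+1)+2\le L\,(R^2+2k+7).
\end{equation}
So $T$ is finite. We claim that at time $T$,
\begin{equation}\label{eq:goal}
\frac{N(\theta)}{MB}=\frac{N(\theta)}{\bar\Phi}\,\Gamma\le\sqrt V+\eps .
\end{equation}

\emph{Case 1: $\norm{\zeta(T)}=R$.} By \eqref{eq:cons}, $\alpha_l\ge R$ for all $l\ge2$, so $\bar\Phi\ge R^L$. By \eqref{eq:normT} and \eqref{eq:R}, $N(\theta)/\bar\Phi\le1+\eps/4$. Together with \eqref{eq:Gamma} and $V\le1$, this gives \eqref{eq:goal}.

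\emph{Case 2: $\norm{\xi(T)}=\eps_1$.} Now $Q\ge\eps_1^2/K$, so \eqref{eq:Gamma} gives $\Gamma\le K\eps_2/\eps_1^2$. Also $\bar\Phi\ge\eps_1/K$ and $N(\theta)\le K$. The left side of \eqref{eq:goal} is thus at most $K\eps_2/\eps_1^3$. This is at most $\eps$ for small $\eps_2$.

By the last claim of Lemma~\ref{lem:speed}, for all $t\ge T$,
\[
\frac{\min_iy_if(x_i;\theta(t))}{N(\theta(t))}\ge\frac{B(t)}{N(\theta(t))}\ge\frac1{(\sqrt V+\eps)M}.
\]
The left side is a continuous, scale-invariant function of $\theta\ne0$. So the bound also holds at the KKT point $\theta^*$ of Fact~\ref{fact}. Since $\theta^*\ne0$, one of its multipliers is positive, and hence $\min_iy_if(x_i;\theta^*)=1$. We conclude that $N(\theta^*)\le(\sqrt V+\eps)M$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:static} and Theorem~\ref{thm:margin}, each with failure probability $\delta/2$ and accuracy $\eps'\le\eps^2/4$. Feasibility of $\theta^*$ gives (i). The two results together give $\E[(\clip f(x;\theta^*)-f^*)^2]\le4\eps'\le\eps^2$. Since $z$ is independent of $(u,y)$, we have $\E[y\mid x]=f^*(u)$. Therefore
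\[
\P\big(y\ne\sgn f(x;\theta^*)\big)-\opt=\E\big[|f^*|\,\mathbf 1\{\sgn f(x;\theta^*)\ne\sgn f^*\}\big]\le\E\big|\clip f(x;\theta^*)-f^*\big|\le\eps .
\]
This proves (ii). If $\opt>0$, then $V>0$, and we may also take $\eps'$ so small that $\sqrt V+\eps'\le(1+\eps)(\sqrt V-\eps')$. Then $N(\theta^*)\le(1+\eps)N(\theta)$ for every feasible $\theta$. Since $\norm\theta^2=LN(\theta)^{2/L}$ and $L\ge2$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Assumptions~\ref{a1} and~\ref{a2} clearly hold for every fixed $C$ when $n$ is large. So do \ref{a3} and \ref{a4}, because
\[
\frac{\sigma\sqrt n}s=\sqrt{\log n},\qquad\kappa\sigma(1+s)\sqrt n\le\frac2{\sqrt{\log n}},\qquad\frac{n^{3/2}}{\sigma s}=n^2\log^{3/2}n,\qquad b^L\ge n^4 .
\]
Thus Theorem~\ref{thm:main} applies with any fixed $\eps$ and $\delta$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
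We pad a narrow network with zero neurons, a device also used in \cite{VSS22}. Restrict Problem~\eqref{eq:mm} to networks with one neuron in each hidden layer. Since $\gamma>0$, such a network with nonzero weights is a strictly monotone function of a single linear form in $x$, and it vanishes where that form does. So it is a linear classifier. The $x_i$ are almost surely linearly independent, so the restricted problem is feasible and has a minimizer.

The minimizer satisfies the nonsmooth Lagrange multiplier rule \cite[Theorem 6.1.1]{Cla83}. The multiplier of the objective is nonzero. Otherwise, taking the inner product with the minimizer would give $L\sum_i\lambda_i=0$, and all multipliers would vanish. So the minimizer is a KKT point of the restricted problem.

Now pad it with zeros. Each added neuron has zero output and zero outgoing weights. So every subgradient of $f(x_i;\cdot)$ at the padded point vanishes on the added weights. Every subgradient of the restriction is the projection of a subgradient of the full network \cite[Theorem 2.3.10]{Cla83}. Hence the padded network is a KKT point of Problem~\eqref{eq:mm}.

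For each fixed $z$, its prediction is the sign of an affine function of $u$. That function has the same average over $(\pm1,0)$ as over $(0,\pm1)$. So its sign differs from $u_1^2-u_2^2$ on at least one of the four points. The test error is therefore at least $\eta+(1-2\eta)/4$.
\end{proof}

\end{document}
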